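# Top-Two SPRT for Mode Identification: Least Favorable Configurations and the Worst-Case Error

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the rule that samples from a distribution on $K$ classes until the most frequent class is $r$ votes ahead of the runner-up. This rule is a sequential probability ratio test between the top two classes. When the mode is at least $\theta$ times as likely as any other class, a conjecture from the 1970s states that the rule errs most often at the slippage configuration, in which all other classes are equally likely. The conjecture is shown to be false. For every $r\ge2$, with or without a nontrivial cap on the counts, the slippage configuration can understate the worst-case error by an arbitrarily large factor. The conjecture also fails with only $12$ classes. The worst-case error of the uncapped rule is then determined for all $K$ and $r$: up to factors depending only on $\theta$, it equals $\min\{1,\theta^{-r}(1+(\log K)/r)\}$. The classical guarantee is $(K-1)\theta^{-r}$. Consequently, the lead needed for a fixed confidence grows as $\log\log K$ rather than $\log K$, and with this lead the rule has asymptotically minimax sample complexity for many classes.

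## 1 Introduction

This paper addresses mode identification. A learner observes independent votes from an unknown distribution on $K$ classes and must name the most probable class after as few votes as possible. The task arises in aggregating crowdsourced labels and in self-consistency decoding, where a language model is queried repeatedly and its most frequent answer is returned [1, 2].

The problem has two standard formulations. In the *gap-free* formulation, the error must be small whenever the mode is unique, and algorithms are built on confidence sequences [3, 4]. In the *indifference-zone* formulation [5], the error must be small whenever the mode is at least $\theta>1$ times as likely as every other class. We work in the second one. To calibrate a rule in this formulation, one must locate the distribution at which it errs most often, called its least favorable configuration. The natural candidate is the *slippage configuration*, which is proportional to $(\theta,1,\dots,1)$.

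For a fixed number of votes, Kesten and Morse [6] proved that the slippage configuration is least favorable. Cacoullos and Sobel [7] proved the same for the rule that stops when some class has $N$ votes. Neither rule stops early in response to a large gap between the classes. Alam [8] studied the rule that stops when the leader is $r$ votes ahead of the runner-up, and Ramey and Alam [9] combined it with a cap $N$ on the counts. The slippage configuration is least favorable for these rules when $K=2$, and it was conjectured to be so for every $K$ [9]. Later design tables and comparisons were computed at this configuration [10, 11]. To our knowledge, the conjecture has remained open. The uncapped rule has recently been used, under the name first-to-ahead-by-$k$ voting, to correct errors in long language-model computations [12].

Without the conjecture, the available guarantee for the uncapped rule is that of Levin and Robbins [13], which bounds the error by $(K-1)\theta^{-r}$. This bound charges each inferior class for a separate contest with the mode, and it requires a lead of order $\log K$. The top-two test of [4] similarly divides its error budget among $K-1$ comparisons. An inferior class, however, can win only by also pulling away from every other inferior class. Pairwise bounds ignore this requirement.

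This paper analyzes that blocking effect and obtains two main results. First, blocking makes the conjecture false. Additional inferior classes can protect the mode, so the configuration with the most competitors need not be the worst. We determine exactly the pairs $(r,N)$ for which the conjecture holds for all $K$ and $\theta$. Second, blocking almost removes the dependence on $K$. We prove matching upper and lower bounds showing that the factor $K-1$ should be $1+(\log K)/r$. The upper bound needs no indifference-zone assumption. The lower bound holds at the slippage configuration, so for each fixed $\theta$ the conjecture is true up to a constant factor.

The closest results in spirit concern rank verification. Gutmann and Maymin [14] and Hung and Fithian [15] showed that, at a fixed sample size, comparing the winner with the runner-up requires no multiplicity correction. Our bounds show that the sequential lead test does require a correction, and they identify its order. Our counterexamples use the oscillating behavior of maxima of discrete random variables, a phenomenon studied by Anderson [16].

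## 2 Mode Identification in Multinomial Models

Let $Y_1,Y_2,\dots$ be independent votes with distribution $p=(p_1,\dots,p_K)$, where $K\ge2$. Denote the number of votes for class $i$ among the first $n$ by $T_{n,i}$. A rule consists of a stopping time $\tau$ and a decision $\hat A$. For $\theta>1$, the *preference zone* $\Omega(K,\theta)$ is the set of distributions whose largest entry is at least $\theta$ times every other entry. We write ${\sf err}(p)$ for the probability that the rule does not return the mode. When analyzing a rule that treats the classes symmetrically, we take class $1$ to be a mode.

**Definition 1 ($\delta$-correctness).** A rule is $\delta$-correct if ${\sf err}(p)\le\delta$ for all $p\in\Omega(K,\theta)$.

For $1\le k\le K-1$, define the configuration with $k$ competitors by
$$
p^{(k)}\triangleq\frac{1}{\theta+k}\,(\theta,\underbrace{1,\dots,1}_{k},0,\dots,0)\in\Omega(K,\theta).
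$$

**Definition 2 (Slippage and Least Favorable Configurations).** The slippage configuration is $p^{(K-1)}$. A configuration is least favorable for a rule if it maximizes ${\sf err}$ over $\Omega(K,\theta)$.

All logarithms are natural, and $d(x)\triangleq x\log x-x+1$. The probability mass function and the distribution function of the Poisson law with mean $s$ are denoted by $\pi_s$ and $\Pi_s$.

## 3 Lead-$r$ Rule for Mode Identification

**Top-Two Likelihood Ratio.** At time $n$, let the *leader* $a_n^1$ and the *challenger* $a_n^2$ be the classes with the largest and second largest counts. Let $\mathcal H_i$ be the hypothesis that $p$ is the slippage configuration with mode $i$. The log-likelihood ratio of $\mathcal H_i$ against $\mathcal H_j$ is $(T_{n,i}-T_{n,j})\log\theta$. Hence, a threshold on the lead is a sequential probability ratio test (SPRT) [17] between the leader and the challenger.

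**Stopping Rule.** Given an integer lead $r\ge1$ and a cap $N\in\{1,2,\dots\}\cup\{\infty\}$, set
$$
\tau\triangleq\inf\big\{n:\;T_{n,a_n^1}-T_{n,a_n^2}\ge r\ \text{ or }\ T_{n,a_n^1}\ge N\big\},\qquad \hat A\triangleq a^1_\tau. \tag{1}
$$
This is the rule of [9]. We call the uncapped case $N=\infty$ the *lead-$r$ rule*. The conjecture states that $p^{(K-1)}$ is least favorable for (1). The known guarantee is as follows.

**Theorem 1 (Pairwise Bound [13]).** *For $p\in\Omega(K,\theta)$, the lead-$r$ rule satisfies*
$$
{\sf err}(p)\le\frac{\sum_{j\ge2}p_j^r}{\sum_{j\ge1}p_j^r}\le(K-1)\theta^{-r}.
$$

**Poisson Embedding.** The analysis uses the standard embedding of the votes in continuous time. Let $X_1,\dots,X_K$ be independent Poisson processes with rates $\lambda_j\triangleq\theta p_j/p_1$, so that $\lambda_1=\theta$. The labels of their successive arrivals are independent with law $p$. Let $\sigma$ be the time of the $\tau$-th arrival. Optional stopping gives $\mathbb E[X_j(\sigma)]=\lambda_j\mathbb E[\sigma]$ and $\mathbb E[\tau]=(\theta/p_1)\mathbb E[\sigma]$. Define the set of inferior classes and their largest count by
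$$
\mathcal B\triangleq\{j:p_j\le p_1/\theta\}=\{j:\lambda_j\le1\},\qquad M(t)\triangleq\max_{j\in\mathcal B}X_j(t).
$$
In the preference zone, $\mathcal B=\{2,\dots,K\}$.

## 4 Main Results

Section 4.1 settles the conjecture. Section 4.2 characterizes the worst-case error of the lead-$r$ rule. Section 4.3 derives the consequences for calibration and sample complexity.

### 4.1 Least Favorable Configuration

We begin with two basic properties. The first bounds the duration of the rule.

**Lemma 1 (Duration).** *For $p\in\Omega(K,\theta)$, the rule (1) satisfies*
$$
\mathbb E[\sigma]\le\frac{r\log\theta+\log(K-1)}{d(\theta)}.
$$

*Proof.* See Appendix B. ∎

The second expresses the error through the number of classes that are nearly tied for second place. It follows from the classical label-swapping argument, which also underlies Theorem 1.

**Lemma 2 (Error Identity).** *The lead-$r$ rule satisfies*
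$$
{\sf err}(p^{(k)})=\theta^{-r}\,\mathbb E\Big[\mathbb 1_{\{\hat A=1\}}\sum_{j=2}^{k+1}\theta^{X_j(\sigma)-M(\sigma)}\Big]. \tag{2}
$$

*Proof.* See Appendix B. ∎

The expected number of ties is not monotone in $k$. With about $\theta$ competitors, the first $r$ votes go to one competitor with probability of order $\theta^{1-r}$. With many more competitors, the early votes scatter, and an inferior class typically needs at least $r+1$ votes to win. The next lemma quantifies this.

**Lemma 3 (Error with $k$ Competitors).** *Let $2\le r<N\le\infty$. Then*
$$
\frac{k}{(\theta+k)^r}\;\le\;{\sf err}(p^{(k)})\;\le\;\frac{k}{(\theta+k)^r}+\frac{k\,b}{\theta^{r+1}}, \tag{3}
$$
*where $b=\binom{N+r}{r+1}$ if $N<\infty$, and $b=1+\theta(r\log\theta+\log k)/d(\theta)$ if $N=\infty$.*

*Proof.* See Appendix C. ∎

**Theorem 2 (Resolution of the Conjecture).** *Consider the rule (1).*

1. *If $r=1$ or $N\le r$, then the slippage configuration is least favorable for all $K$ and $\theta$.*
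2. *If $2\le r<N\le\infty$, there is $c_{r,N}>0$ such that, for all sufficiently large integers $\theta$ and $K=1+\lceil\theta^{1+1/r}\rceil$,*
$$
{\sf err}(p^{(\theta)})\ge c_{r,N}\;\theta^{1-1/r}\;{\sf err}(p^{(K-1)}).
$$
3. *If $K=12$, $N=\infty$, $\theta=6r$ and $r$ is sufficiently large, then ${\sf err}(p^{(10)})>{\sf err}(p^{(11)})$.*

*Proof.* See Appendix C. ∎

Thus, the conjecture holds for all $K$ and $\theta$ only when (1) reduces to selecting the first class to reach a fixed count. The zero entries in the counterexamples are not essential. The error is a sum of nonnegative monomials in $p$, so it is lower semicontinuous. The violations therefore persist when the zeros are replaced by small positive probabilities and the vector is renormalized.

### 4.2 Worst-Case Error

In the rest of this section, $N=\infty$. Since the worst case cannot be reduced to the slippage configuration, we need an estimate that is uniform over configurations. The key property is that, by the time the mode can compete with the best inferior class, the count of the best inferior class advances strictly more slowly than that of the mode.

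Since $1<(\theta-1)/\log\theta<\theta$, we can fix constants $z$ and $\xi$, depending only on $\theta$, such that
$$
1<v\triangleq\frac{z-1}{\log z}<\theta<\xi<z. \tag{4}
$$
For $w\in(0,1)$, define the quantile curve
$$
q_w(t)\triangleq\min\{m\in\mathbb Z_{\ge0}:\mathbb P(M(t)\le m)\ge w\},
$$
which is nondecreasing in $t$.

**Lemma 4 (Speed of the Challenger).** *There is $t_0$, depending only on $\theta$, with the following property for every $K$, $p$ and $w$. If $t\ge t_0$ and $q_w(t)\le\xi t$, then*
$$
q_w(t+h)\le q_w(t)+vh+1\qquad\forall h\ge0.
$$

*Proof.* See Appendix D. ∎

Lemma 4 limits the period during which an inferior class has an appreciable chance of winning. It yields the following bound, which holds for every distribution.

**Theorem 3 (Error Probability – Upper Bound).** *For every $\theta>1$ there is $C_\theta<\infty$ such that, for all $K$, all $r$ and every distribution $p$ with largest entry $p_1$, the lead-$r$ rule satisfies*
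$$
\mathbb P\big(\tau<\infty,\ p_{\hat A}\le p_1/\theta\big)\le C_\theta\,\theta^{-r}\Big(1+\frac{\log(1/p_1)}{r}\Big).
$$

*Proof.* See Appendix E. ∎

**Theorem 4 (Error Probability – Lower Bound).** *For every $\theta>1$ there is $c_\theta>0$ such that, for all $K\ge2$ and $r\ge1$, the lead-$r$ rule satisfies*
$$
{\sf err}(p^{(K-1)})\ge c_\theta\min\Big\{1,\ \theta^{-r}\Big(1+\frac{\log K}{r}\Big)\Big\}.
$$

*Proof.* See Appendix F. ∎

Since $p_1\ge1/K$, Theorems 3 and 4 give
$$
\sup_{p\in\Omega(K,\theta)}{\sf err}(p)\;\asymp\;{\sf err}(p^{(K-1)})\;\asymp\;\min\Big\{1,\ \theta^{-r}\Big(1+\frac{\log K}{r}\Big)\Big\}, \tag{5}
$$
with constants depending only on $\theta$. By Theorem 2, the constant in the first comparison cannot be made independent of $\theta$.

### 4.3 Minimal Lead and Sample Complexity

Let $r^\star$ be the smallest lead for which the lead-$r$ rule is $\delta$-correct. Let $r^\circ$ be the smallest lead for which ${\sf err}(p^{(K-1)})\le\delta$, which is the lead that the conjecture prescribes.

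**Theorem 5 (Minimal Lead).** *For every $\theta>1$ there is $\delta_\theta>0$ such that, uniformly over $K\ge2$ and $\delta\le\delta_\theta$, both $r^\star$ and $r^\circ$ equal*
$$
\frac{1}{\log\theta}\Big[\log\frac1\delta+\log\Big(1+\frac{\log K}{\ell}\Big)\Big]+O_\theta(1),\qquad\text{where}\quad\ell\triangleq\log\frac{1+\log K}{\delta}.
$$

*Proof.* See Appendix G. ∎

For a fixed small $\delta$, the minimal lead is $\log_\theta(\log K/\log\log K)+O(1)$, whereas Theorem 1 requires $\log_\theta K+O(1)$. A design computed at the slippage configuration becomes valid after its lead is increased by an amount that depends only on $\theta$.

**Theorem 6 (Sample Complexity).** *For $\delta\le\delta_\theta$, the lead-$r^\star$ rule is $\delta$-correct and satisfies*
$$
\sup_{p\in\Omega(K,\theta)}\mathbb E_p[\tau]\le\frac{\theta+K-1}{d(\theta)}\Big(\log K+\log\frac{1+\log K}{\delta}+O_\theta(1)\Big).
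$$
*Every $\delta$-correct rule satisfies*
$$
\sup_{p\in\Omega(K,\theta)}\mathbb E_p[\tau]\ge\frac{\theta+K-1}{d(\theta)}\big((1-\delta)\log K-\log2\big).
$$
*The ratio of the two bounds tends to $1$ as $K\to\infty$ and $\delta\to0$ with $\log(1/\delta)=o(\log K)$.*

*Proof.* See Appendix G. ∎

## 5 Numerical Examples

The values in this section are evaluations of explicit formulas and involve no simulation.

### 5.1 Lead of Two Votes

Take $r=2$, $\theta=1000$ and $K=10001$. Lemma 3 gives the following bounds.

| Cap | Slippage configuration $p^{(10000)}$ | Configuration $p^{(1000)}$ |
|---|---|---|
| $N=3$ | ${\sf err}\le1.83\times10^{-4}$ | ${\sf err}\ge2.5\times10^{-4}$ |
| $N=\infty$ | ${\sf err}\le1.32\times10^{-4}$ | ${\sf err}\ge2.5\times10^{-4}$ |

For $\delta=2\times10^{-4}$, both rules meet the target at the slippage configuration, and neither is $\delta$-correct.

### 5.2 Twelve Classes

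The expected number of maximizers among $k$ independent Poisson variables with mean $1/6$ is
$$
f(k)\triangleq k\sum_{m\ge0}\pi_{1/6}(m)\,\Pi_{1/6}(m)^{k-1}. \tag{6}
$$
Appendix C shows that $\theta^r{\sf err}(p^{(k)})\to f(k)$ when $\theta=6r$ and $r\to\infty$. The terms of the sum in (6), to five decimals, are as follows.

| $k$ | $m=0$ | $m=1$ | $m=2$ | all $m\ge3$ | $f(k)$ |
|---|---|---|---|---|---|
| $10$ | $0.18888$ | $0.12605$ | $0.01168$ | $0.00068$ | $3.273$ |
| $11$ | $0.15988$ | $0.12448$ | $0.01168$ | $0.00068$ | $3.264$ |

In particular, $f(10)>f(11)$.

## 6 Conclusions

We have analyzed the sequential test that identifies a mode by comparing the two most frequent classes. The slippage configuration is not least favorable in general, and it can understate the worst-case error by an unbounded factor. For each fixed $\theta$, we have determined the worst-case error of the uncapped rule up to a constant factor and its minimal lead up to an additive constant. The dependence of these constants on $\theta$ has not been optimized. Our counterexamples use large values of $\theta$, and they do not decide whether the conjecture holds exactly for $\theta$ close to $1$ or for $3\le K\le11$.

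## Appendix A: Relevant Lemmas

**Lemma 5 (Lower Tails).** *Let $v'>v>0$ and $\zeta\triangleq v'-v-v\log(v'/v)>0$. If $Y$ is Poisson or binomial with mean at least $v'h$, then $\mathbb P(Y\le vh+1)\le(v'/v)e^{-\zeta h}$.*

*Proof.* Set $x=v/v'$. For both laws, $\mathbb E[x^Y]\le\exp(-(1-x)\mathbb E[Y])\le e^{-(v'-v)h}$. Markov's inequality gives $\mathbb P(Y\le vh+1)\le x^{-vh-1}\mathbb E[x^Y]$. ∎

**Lemma 6 (Occupation Time).** *Fix $w$, write $q=q_w$, and let $\mathcal R\triangleq\{s\ge t_0:q(s)\le\xi s\}$. There is $C_0$, depending only on $\theta$, such that for every $t\ge0$ and every integer $a$,*
$$
\mathbb E\Big[\int_{\mathcal R\cap[t,\infty)}\mathbb 1_{\{q(s)-X_1(s)=a\}}\,ds\ \Big|\ X_1(t)\Big]\le C_0.
$$

*Proof.* Let $\mathcal A$ be the set of times $s\in\mathcal R\cap[t,\infty)$ at which $q(s)-X_1(s)=a$. Its infimum $S$ is a stopping time of the right-continuous filtration of $X_1$. Suppose $s\in\mathcal A$ and $s>S$. Since $X_1$ is right-continuous and piecewise constant, there is $s'\in\mathcal A\cap[S,s)$ with $X_1(s')=X_1(S)$. Lemma 4, applied at $s'$, gives
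$$
X_1(s)-X_1(S)=q(s)-q(s')\le v(s-S)+1.
$$
By the strong Markov property, the conditional expected measure of $\mathcal A$ is at most $C_0\triangleq\int_0^\infty\mathbb P(X_1(h)\le vh+1)\,dh$. This is finite by Lemma 5 with $v'=\theta$. ∎

**Lemma 7 (Ballot Bound).** *Let $j\ne1$ and $a>y\ge0$. Given $X_j(t)=a$ and $X_1(t)=y$, the probability that $X_1-X_j$ reaches $r$ during $[0,t]$ is at most $(y/a)^r$.*

*Proof.* The probability is zero if $y<r$. Otherwise, all orders of the $a+y$ votes are equally likely, and the reflection principle gives the value
$$
\binom{a+y}{a+r}\Big/\binom{a+y}{a}=\prod_{i=1}^r\frac{y-r+i}{a+i}\le\Big(\frac ya\Big)^r.\qquad∎
$$

## Appendix B: Proof of Lemma 1 and Lemma 2

**Lemma 1.** Since $\lambda_j\le1$ for $j\ge2$, the process $e^{-(\theta-1)t}\sum_{j\ge2}\theta^{X_j(t)}$ is a positive supermartingale with initial value $K-1$. Fix $t$ and let $\sigma'=\min\{\sigma,t\}$. Optional stopping and Jensen's inequality give
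$$
\mathbb E[M(\sigma')]\log\theta\le\log(K-1)+(\theta-1)\mathbb E[\sigma'].
$$
Up to and including the stopping time, $X_1\le M+r$. Therefore,
$$
\theta\,\mathbb E[\sigma']=\mathbb E[X_1(\sigma')]\le r+\mathbb E[M(\sigma')].
$$
Combining the two inequalities yields $d(\theta)\mathbb E[\sigma']\le r\log\theta+\log(K-1)$. Letting $t\to\infty$ proves the lemma. In particular, the rule stops almost surely.

**Lemma 2.** Exchanging the labels $1$ and $j$ is a bijection from the stopped vote sequences that select $1$ to those that select $j$. It multiplies the probability of a sequence with counts $(x_i)$ by $(p_j/p_1)^{x_1-x_j}$. Hence, under $p^{(k)}$ and for $2\le j\le k+1$,
$$
\mathbb P(\hat A=j)=\mathbb E\big[\mathbb 1_{\{\hat A=1\}}\theta^{X_j(\sigma)-X_1(\sigma)}\big].
$$
On $\{\hat A=1\}$ we have $X_1(\sigma)=M(\sigma)+r$. Summing over $j$ gives (2).

## Appendix C: Proof of Lemma 3 and Theorem 2

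### C.1 Lemma 3

The first $r$ votes all go to the same inferior class with probability $k/(\theta+k)^r$, and the rule then errs. This proves the lower bound.

Suppose $N<\infty$. In every other error, an inferior class $j$ receives $r+1$ votes before class $1$ receives $N$ votes. Then at least $r+1$ of the first $N+r$ votes cast for $\{1,j\}$ go to $j$. This has probability at most $\binom{N+r}{r+1}\theta^{-r-1}$. A union bound over $j$ gives (3).

Suppose $N=\infty$. We split the expectation in (2). The event $\{\hat A=1,M(\sigma)=0\}$ has probability $(\theta/(\theta+k))^r$, and the sum equals $k$ on it. It contributes $k/(\theta+k)^r$ to the error. On $\{M(\sigma)\ge1\}$, each summand is at most $\theta^{-1}+X_j(\sigma)$. This event contributes at most $\theta^{-r}k(\theta^{-1}+\mathbb E[\sigma])$. Lemma 1, applied to the $k+1$ classes of positive probability, completes the proof.

### C.2 Theorem 2

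**Part 1.** If $r=1$ or $N\le r$, the rule selects the first class to receive $n=\min\{r,N\}$ votes. Let $\Gamma_1,\dots,\Gamma_K$ be independent Gamma variables with shape $n$ and unit rate. The probability of a correct decision is
$$
\mathbb P\Big(\Gamma_1/\theta<\min_{j\ge2}\Gamma_j/\lambda_j\Big).
$$
It is nonincreasing in each $\lambda_j\in[0,1]$, so it is minimized at $\lambda_2=\dots=\lambda_K=1$. This recovers the result of [7].

**Part 2.** The lower bound in (3) gives ${\sf err}(p^{(\theta)})\ge2^{-r}\theta^{1-r}$. For $k=\lceil\theta^{1+1/r}\rceil$, the quantity $b$ stays bounded as $\theta\to\infty$, because $d(\theta)\sim\theta\log\theta$. The upper bound in (3) then gives
$$
{\sf err}(p^{(k)})\le k^{1-r}+bk\,\theta^{-r-1}=O_{r,N}\big(\theta^{1/r-r}\big).
$$
Dividing the two estimates proves the claim.

**Part 3.** Fix $k$ and $\epsilon\in(0,1/6)$, set $\theta=6r$, and let $r\to\infty$. The inferior classes have rate $1$ for every $r$, and $X_1(t)/r\to6t$ in probability. Hence, with probability tending to one,
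$$
M(1)<r,\qquad X_1(1/6-\epsilon)<r,\qquad X_1(1/6+\epsilon)\ge r+M(1).
$$
On this event, $\hat A=1$ and $|\sigma-1/6|\le\epsilon$. The probability that an inferior class receives a vote within $\epsilon$ of time $1/6$ is at most $2k\epsilon$.

Since $\epsilon$ is arbitrary and $\theta\to\infty$, the random variable inside the expectation in (2) converges in distribution to the number of maximizers among $X_2(1/6),\dots,X_{k+1}(1/6)$. It is bounded by $k$, so $\theta^r{\sf err}(p^{(k)})\to f(k)$. The claim follows from $f(10)>f(11)$, which is verified in Section 5.2.

## Appendix D: Proof of Lemma 4

Choose $z'\in(\xi,z)$ and an integer $n\ge1$ with $(z')^{-n}\le1-z'/z$. Set $t_0\triangleq n/(z'-\xi)$. We first show that
$$
\Pi_{\lambda(t+1/v)}(m+1)\ge\Pi_{\lambda t}(m)\qquad\text{for } \lambda\in[0,1],\ t\ge t_0,\ 0\le m\le\xi t. \tag{7}
$$
The case $\lambda=0$ is trivial, so let $\lambda>0$.

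**Step 1. A bound on the logarithmic derivative.** Let $Q(s)\triangleq1-\Pi_s(m)$ for $s>0$, and $Q(s)\triangleq0$ otherwise. This is the distribution function of the $(m+1)$-th arrival of a unit-rate Poisson process. We have $Q'(s)=\pi_s(m)$ and
$$
\frac{Q(s)}{Q'(s)}=\sum_{i\ge1}\frac{s^i}{(m+1)\cdots(m+i)}.
$$
The right-hand side increases in $s$, so $\log Q$ is concave on $(0,\infty)$. Put $s=\lambda t$ and $\chi=Q'(s)/Q(s)$. For $i\le n$ we have $m+i\le z't$. Therefore,
$$
\frac1\chi\ge\sum_{i=1}^n\Big(\frac{\lambda}{z'}\Big)^i=\frac{\lambda}{z'-\lambda}\Big(1-\Big(\frac\lambda{z'}\Big)^n\Big)\ge\frac{\lambda}{z'-\lambda}\cdot\frac{z'}{z}\ge\frac{\lambda}{z-\lambda}.
$$
The function $\log(1+x)/x$ is decreasing, so
$$
\frac{\log(1+\chi)}{\chi}\ge\lambda\,\frac{\log(z/\lambda)}{z-\lambda}\ge\lambda\,\frac{\log z}{z-1}=\frac\lambda v. \tag{8}
$$
The second inequality holds because the average of $1/x$ over $[\lambda,z]$ is at least its average over $[1,z]$.

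**Step 2. Proof of (7).** Let $E$ be a standard exponential variable. The $(m+2)$-th arrival is the $(m+1)$-th arrival plus an independent copy of $E$. By the concavity of $\log Q$ and (8),
$$
1-\Pi_{s+\lambda/v}(m+1)=\mathbb E\big[Q(s+\lambda/v-E)\big]\le Q(s)\,\mathbb E\big[e^{\chi(\lambda/v-E)}\big]=Q(s)\,\frac{e^{\chi\lambda/v}}{1+\chi}\le Q(s).
$$

**Step 3. Quantiles.** Multiplying (7) over $j\in\mathcal B$ gives
$$
\mathbb P(M(t+1/v)\le m+1)\ge\mathbb P(M(t)\le m).
$$
Since $\xi>v$, the pair $(t+1/v,m+1)$ again satisfies the conditions in (7). Iterating from $m=q_w(t)$ yields $q_w(t+i/v)\le q_w(t)+i$ for every integer $i\ge0$. Taking $i=\lceil vh\rceil$ and using the monotonicity of $q_w$ completes the proof.

## Appendix E: Proof of Theorem 3

The claim is trivial if $\mathcal B$ is empty, and it holds for $r\le2$ whenever $C_\theta\ge\theta^2$. Assume $r\ge3$ and set
$$
u\triangleq r-2\ge\frac r3,\qquad\gamma\triangleq(\sqrt\theta-1)^2,\qquad T\triangleq\frac{\log(1/p_1)+r\log\theta}{\gamma}.
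$$
For $j\in\mathcal B$, let $A_j(t)$ be the event that $X_j(t)\ge X_i(t)+r-1$ for every $i\in(\mathcal B\cup\{1\})\setminus\{j\}$. If $j$ is selected, it receives a vote while the counts satisfy this condition. The expected number of such votes is $\lambda_j\int_0^\infty\mathbb P(A_j(t))\,dt$. Hence,
$$
\mathbb P(\tau<\infty,\ \hat A\in\mathcal B)\le\int_0^\infty\sum_{j\in\mathcal B}\lambda_j\,\mathbb P(A_j(t))\,dt. \tag{9}
$$

**Step 1. Times after $T$.** We have
$$
\mathbb P(A_j(t))\le\mathbb P(X_j(t)\ge X_1(t))\le\mathbb E\big[\theta^{(X_j(t)-X_1(t))/2}\big]\le e^{-\gamma t}.
$$
Since $\sum_j\lambda_j=\theta/p_1$, the times $t>T$ contribute at most $\theta^{1-r}/\gamma$ to (9).

**Step 2. Transferring votes to the mode.** On $A_j(t)$, write $X_j(t)=m+u$. The other classes in $\mathcal B\cup\{1\}$ then have fewer than $m$ votes. Since $\lambda_j\le1$,
$$
\pi_{\lambda_jt}(m+u)\le\pi_{\lambda_jt}(m)\,\frac{t^u\,m!}{(m+u)!}.
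$$
The events $\{X_j(t)=m,\ X_i(t)<m\ \forall i\in\mathcal B\setminus\{j\}\}$, for $j\in\mathcal B$, are disjoint subsets of $\{M(t)=m\}$. By independence,
$$
\sum_{j\in\mathcal B}\lambda_j\mathbb P(A_j(t))\le\theta^{-u}\sum_{m\ge0}\mathbb P(M(t)=m)\,\phi(t,m)=\theta^{-u}\int_0^1\phi(t,q_w(t))\,dw, \tag{10}
$$
where
$$
\phi(t,m)\triangleq\frac{(\theta t)^u\,m!}{(m+u)!}\,\Pi_{\theta t}(m)=\sum_{g=0}^m\pi_{\theta t}(m+u-g)\prod_{i=1}^u\Big(1-\frac{g}{m+i}\Big).
$$
The two expressions for $\phi$ give three bounds:
$$
\phi(t,m)\le1,\qquad\phi(t,m)\le\Big(\frac{\theta t}{m}\Big)^u,\qquad\phi(t,m)\le\sum_{g\ge0}e^{-ug/(m+u)}\,\mathbb P\big(m-X_1(t)=g-u\big). \tag{11}
$$

**Step 3. Integrating along a quantile curve.** Fix $w$ and split $[0,T]$ into three sets.

- The times $t<t_0$ contribute at most $t_0$, by the first bound in (11).
- The times with $q_w(t)>\xi t$ contribute at most $T(\theta/\xi)^u\le T/(u\log(\xi/\theta))$, by the second bound.
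- The remaining times lie in $\mathcal R$ and satisfy $q_w(t)\le\xi T$. By the third bound and Lemma 6, they contribute at most
$$
C_0\sum_{g\ge0}e^{-ug/(\xi T+u)}\le C_0\Big(2+\frac{\xi T}{u}\Big).
$$

Therefore, uniformly in $w$,
$$
\int_0^T\phi(t,q_w(t))\,dt=O_\theta\Big(1+\frac Tu\Big)=O_\theta\Big(1+\frac{\log(1/p_1)}{r}\Big).
$$
Combining this with (9), (10) and Step 1 proves the theorem.

## Appendix F: Proof of Theorem 4

Here $\lambda_j=1$ for all $j\ge2$. Write $L\triangleq\log K$ and $q\triangleq q_{1/2}$. The symbols $c$ and $C$ denote positive constants that depend only on $\theta$.

The sum in (2) is at least $1$, so ${\sf err}\ge\theta^{-r}(1-{\sf err})$ and hence ${\sf err}\ge\theta^{-r}/2$. For any constant $A=A(\theta)$, this proves the theorem when $L\le Ar$. From now on, assume $L>Ar$, with $A$ sufficiently large. We apply the second moment method to the time during which an inferior class holds a winning lead.

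**Step 1. A time window.** Define
$$
\alpha\triangleq\frac{1}{2+6\theta\log(3\theta)},\qquad\beta\triangleq\frac{2}{d(v)}>\alpha,\qquad t_1\triangleq\alpha L,\qquad t_2\triangleq\beta L.
$$
For large $A$, we have $K\ge4$ and $t_1\ge\max\{t_0,1\}$. With $m=\lceil2\theta t_1\rceil\le3\theta t_1$,
$$
\pi_{t_1}(m)\ge e^{-t_1}(t_1/m)^m\ge K^{-1/2},
$$
so $\mathbb P(M(t_1)<m)\le\exp(-(K-1)K^{-1/2})<1/2$. The Chernoff bound gives $\mathbb P(M(t_2)\ge vt_2)\le Ke^{-t_2d(v)}=1/K$. Hence,
$$
q(t_1)\ge2\theta t_1,\qquad q(t_2)\le vt_2. \tag{12}
$$
Next, define
$$
\rho\triangleq\tfrac12\min\{\xi-\theta,\ \theta-v\},\qquad\eta\triangleq\frac{\rho\alpha}{3},\qquad\omega\triangleq2\sqrt{\theta t_2},\qquad G\triangleq\Big\lfloor\frac{\eta L}{r}\Big\rfloor.
$$
For large $A$, we have $r+\omega\le\eta L$. Consequently,
$$
G\ge\max\Big\{1,\frac{\eta L}{2r}\Big\},\qquad r+\omega+2G\le\rho t_1. \tag{13}
$$
The window is the deterministic set
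$$
\mathcal T\triangleq\{t\in[t_1,t_2]:\ \theta t-r-\omega\le q(t)\le\xi t\}\subseteq\mathcal R.
$$
By (13), $q(t)\ge(v+\rho)t$ on $\mathcal T$. Finally, define
$$
\kappa(t)\triangleq(K-1)\,\pi_t(q(t)+r),\qquad B_t\triangleq\{G\le q(t)-X_1(t)\le2G\},\qquad I\triangleq\int_{\mathcal T}\kappa(t)\,\mathbb P(B_t)\,dt.
$$

**Step 2. A lower bound on $I$.** Fix $t\in\mathcal T$ and abbreviate $q=q(t)$. The definition of the median and a union bound give $(K-1)(1-\Pi_t(q-1))>1/2$. Beyond $q$, successive Poisson probabilities have ratio at most $1/v$. Hence, $(K-1)\pi_t(q)\ge(1-1/v)/2$.

For an integer $g\in[G,2G]$,
$$
\pi_t(q+r)\,\pi_{\theta t}(q-g)=\theta^{-r}\,\pi_t(q)\,\pi_{\theta t}(q+r-g)\prod_{i=1}^r\Big(1-\frac{g}{q+i}\Big).
$$
The product is at least $1-2Gr/q\ge1/3$, since $2Gr\le2\rho t_1/3$ and $q\ge\rho t_1$. Writing $H(t)\triangleq q(t)+r-X_1(t)$, we obtain
$$
I\ge c\,\theta^{-r}\int_{\mathcal T}\mathbb P\big(G\le H(t)\le2G\big)\,dt. \tag{14}
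$$

By Kolmogorov's inequality, the event $\mathcal E\triangleq\{\sup_{t\le t_2}|X_1(t)-\theta t|\le\omega\}$ has probability at least $3/4$. On $\mathcal E$, (12) and (13) give $H(t_1)>2G$ and $H(t_2)<0$. The process $H$ decreases only by unit steps at the arrivals of $X_1$, and these almost surely avoid the jump times of $q$. Thus, on $\mathcal E$, for each integer $g\in[G,2G]$ there is an arrival time $t\in(t_1,t_2]$ with $H(t-)=g$. At such a time,
$$
\theta t-\omega-r\le q(t)\le\theta t+\omega+2G\le\xi t,
$$
so $t\in\mathcal T$. The expected number of arrivals in $\mathcal T$ with $H(t-)\in[G,2G]$ is $\theta$ times the integral in (14). That integral is therefore at least $3G/(4\theta)$, and
$$
I\ge c\,G\,\theta^{-r}. \tag{15}
$$

**Step 3. An upper bound on $\kappa$.** Since $\Pi_t(q)^{K-1}\ge1/2$, we have $(K-1)\pi_t(q+1)\le\log2<1$. On $\mathcal T$, we also have $\theta t\le q+r+\omega$ and $q\ge t_1$. Hence,
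$$
\kappa(t)\le\Big(\frac tq\Big)^{r-1}\le\theta^{1-r}\exp\Big(\frac{r(r+\omega)}{t_1}\Big)\le C\,\theta^{-r}\exp\Big(\frac{C_1r^2}{L}\Big),
$$
where $C_1$ depends on $\theta$ but not on $A$. Let $\bar\kappa\triangleq\sup_{\mathcal T}\kappa$.

If $r^2\le L$, then $G\bar\kappa\le CG\theta^{-r}$. If $r^2>L$, then $G\le\eta r$, and $C_1r^2/L\le C_1r/A\le\frac r2\log\theta$ for large $A$. In that case, $G\bar\kappa\le Cr\theta^{-r/2}\le C$. In both cases,
$$
G\bar\kappa\le C\,(1+G\theta^{-r}). \tag{16}
$$

**Step 4. First moment.** For $j\ge2$ and $t\in\mathcal T$, let $E_j(t)$ be the event that all of the following hold:

- $X_j(t)=q(t)+r$;
- $B_t$ occurs;
- $X_i(t)\le q(t)$ for all $i\notin\{1,j\}$;
- $X_1(s)-X_j(s)<r$ for all $s\le t$.

On $E_j(t)$, class $j$ leads every other class by at least $r$, so the rule has stopped by time $t$. The last condition shows that it did not select class $1$. Thus,
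$$
Z\triangleq\sum_{j\ge2}\int_{\mathcal T}\mathbb 1_{E_j(t)}\,dt
$$
satisfies ${\sf err}\ge\mathbb P(Z>0)$.

The third condition is independent of the others and has probability at least $1/2$. Given the first two, Lemma 7 and (13) show that the fourth fails with probability at most
$$
\Big(1-\frac{G}{q(t)}\Big)^r\le\exp\Big(-\frac{Gr}{\xi t_2}\Big)\le\exp\Big(-\frac{\eta}{2\xi\beta}\Big)<1.
$$
Therefore, $\mathbb E[Z]\ge cI$.

**Step 5. Second moment.** We keep only the first two conditions in each $E_j(t)$, and consider times $t<s$ in $\mathcal T$ with $h=s-t$.

First consider pairs of events with the same index $j$. Given $X_j(s)=q(s)+r$, the increment $X_j(s)-X_j(t)$ is binomial with mean $(q(s)+r)h/s\ge(v+\rho)h$. The equality $X_j(t)=q(t)+r$ requires this increment to be $q(s)-q(t)$, which is at most $vh+1$ by Lemma 4. By Lemma 5, this has probability at most $Ce^{-ch}$. After dropping $B_t$, these pairs contribute to $\mathbb E[Z^2]$ at most
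$$
2\int_{\mathcal T}\kappa(s)\,\mathbb P(B_s)\int_0^\infty Ce^{-ch}\,dh\,ds\le CI.
$$
For pairs with distinct indices, independence and Lemma 6 give a contribution of at most
$$
2\iint_{t<s;\ t,s\in\mathcal T}\kappa(t)\,\kappa(s)\,\mathbb P(B_t\cap B_s)\,ds\,dt\le2\bar\kappa\,(G+1)\,C_0\,I.
$$
By (16), $\mathbb E[Z^2]\le CI(1+G\theta^{-r})$. The Cauchy–Schwarz inequality and (15) now yield
$$
{\sf err}\ge\frac{\mathbb E[Z]^2}{\mathbb E[Z^2]}\ge\frac{c\,I}{1+G\theta^{-r}}\ge\frac{c\,G\theta^{-r}}{1+G\theta^{-r}}.
$$
Since $G\ge c(1+L/r)$ by (13), the theorem follows.

## Appendix G: Proof of Theorem 5 and Theorem 6

**Theorem 5.** Let $L=\log K$ and $\delta_\theta\triangleq\min\{1/e,c_\theta/2\}$. Define
$$
\psi(x)\triangleq\theta^{-x}\Big(1+\frac Lx\Big),\qquad x_0\triangleq\frac{1}{\log\theta}\log\frac{1+L/\ell}{\delta}.
$$
Since $\ell\ge1$, we have $(1+L)/\ell\le1+L/\ell\le1+L$. Hence,
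$$
\ell/2\le\ell-\log\ell\le x_0\log\theta\le\ell.
$$
It follows that $\psi(x_0)/\delta=(1+L/x_0)/(1+L/\ell)$ lies between two positive constants that depend only on $\theta$. The function $\theta^x\psi(x)$ is decreasing. Thus, there is $D=D(\theta)$ such that $C_\theta\psi(x)\le\delta$ for $x\ge x_0+D$, and $c_\theta\psi(x)>\delta$ for $0<x\le x_0-D$. Theorems 3 and 4, together with $\delta<c_\theta$, give
$$
x_0-D\le r^\circ\le r^\star\le x_0+D+1.
$$

**Theorem 6.** In the preference zone, $\theta/p_1\le\theta+K-1$. The upper bound follows from $\mathbb E[\tau]=(\theta/p_1)\mathbb E[\sigma]$, Lemma 1, and $r^\star\log\theta\le\ell+O_\theta(1)$.

The lower bound is the standard Fano-type argument. Let $U$ be the uniform distribution on the $K$ classes. For some $i$, the event $F=\{\tau<\infty,\hat A=i\}$ satisfies $\mathbb P_U(F)\le1/K$. Let $p$ be the slippage configuration with mode $i$. We may assume $\mathbb E_p[\tau]<\infty$. Wald's identity and the data-processing inequality give
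$$
\mathbb E_p[\tau]\,D_{\sf KL}(p\|U)\ge\mathbb P_p(F)\log\frac{1}{\mathbb P_U(F)}-\log2\ge(1-\delta)\log K-\log2.
$$
The proof is completed by
$$
D_{\sf KL}(p\|U)=\frac{\theta\log\theta}{\theta+K-1}+\log\Big(1-\frac{\theta-1}{\theta+K-1}\Big)\le\frac{d(\theta)}{\theta+K-1}.
$$
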